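\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,array}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}m{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\mv}{\mathsf{Mv}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\pX}{\mathsf{X}}
\newcommand{\pY}{\mathsf{Y}}
\newcommand{\pZ}{\mathsf{Z}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\DeclareMathOperator{\tr}{tr}
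\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}

\title{Quantum search on Gaussian matrices\\ with matrix-vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider search problems on an $n\times n$ standard Gaussian matrix $M$ that is accessed through matrix-vector products. Each candidate is a known system of $m$ orthonormal equations of the form $y^\top Mx=b$ with bounded right-hand sides, and the goal is to find a system that $M$ satisfies approximately. For fixed accuracy, we show that $\mathrm{poly}(m,\log n)$ quantum queries solve \emph{every} such problem whose candidates are pairwise separated by a constant angle and number at least $\exp(\mathrm{poly}(m,\log n))$. The candidates need no algebraic structure, but computation between queries is unrestricted. For nearly orthogonal candidates with $m=\Theta(\log n)$, this gives a polylogarithmic quantum upper bound where classical algorithms need $n/\mathrm{polylog}(n)$ queries, even with access to the transpose. The proof shows that, over a sufficiently overcomplete set of queries, phase queries can simulate a translation of the input itself. We also give a time-efficient example: two quantum queries find a codeword of an explicit code that approximately solves an underdetermined Gaussian linear system, a task that takes $\Omega(n)$ classical queries.
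\end{abstract}

\section{Introduction}\label{sec:intro}

Many algorithms touch a matrix $M$ only by multiplying it with vectors, which makes the number of matrix-vector ($\mv$) products a natural measure of cost \cite{SWYZ19,BHSW20}. Childs, Hung, and Li \cite{CHL21} asked how much is gained by making these queries in superposition. Over finite fields, they proved linear lower bounds for the trace, determinant, rank, and linear systems. Childs \cite{Chi26} and Augustino et al.\ \cite{ACF26} recently obtained linear or nearly linear bounds for several real problems, including matrix inversion and convex quadratic minimization.

On the positive side, a quantum query to $M$ can serve as a query to $M^\top$, and a quantum query to the form $y^\top Mx$ can return the whole vector $Mx$ \cite{CHL21,LSZ21}. Both facts generalize the Bernstein--Vazirani algorithm \cite{BV97}. They give exponential speedups, but only by converting one type of query into another, so the speedups of \cite{CHL21} vanish if the classical algorithm may multiply on both sides. We would like to know whether some broad class of problems on generic matrices has a speedup that survives this comparison.

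Search problems seem an unlikely place to look. On nearly orthogonal pairs $(x,y)$, the values $y^\top Mx$ of a Gaussian matrix are nearly independent, and for independent values only a quadratic speedup of search is possible \cite{BBBV97}. There are quantum algorithms that do much better on particular search problems, notably that of Yamakawa and Zhandry \cite{YZ24} and decoded quantum interferometry \cite{JSW24,KGJ26}; see also \cite{CLZ22}. These are built on Regev's reduction \cite{Reg09}, and they use the fact that the candidates form a code or lattice with a decodable dual.

\paragraph{Contributions.}
We show that for a Gaussian matrix, no such structure is needed. It is enough to have many well-separated candidates.

Suppose each element $s$ of a known finite set $S$ specifies a system of equations
\begin{equation}\label{eq:system}
 y_{s,j}^\top M x_{s,j}=b_{s,j},\qquad j=1,\dots,m,
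\end{equation}
in which the $m$ matrices $y_{s,j}x_{s,j}^\top$ are orthonormal. We must find an $s$ whose system holds up to root-mean-square error $\epsilon$. An answer can be checked with $m$ classical queries, and for $\epsilon\le1/2$ a given candidate is correct with probability $2^{-\Omega(m)}$. For fixed $\epsilon$ and right-hand sides of bounded mean square, we prove the following.
\begin{itemize}
\item If the subspaces spanned by different systems are pairwise separated by a constant angle, and $\log|S|$ exceeds a fixed polynomial in $m$ and $\log n$, then $\mathrm{poly}(m,\log n)$ quantum queries find a solution with probability $0.95$ (Theorem~\ref{thm:main}). The vectors and right-hand sides are otherwise arbitrary.
\item If the vectors of different systems are nearly orthogonal, then $\log|S|\ge Cm\log n$ suffices, with $O(m^3\log^2(m+\log n))$ queries (Corollary~\ref{cor:incoherent}). Solutions are unlikely even to exist unless $\log|S|=\Omega(m)$.
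\item Every sufficiently near-orthogonal family is classically hard, even with products on both sides (Theorem~\ref{thm:classical}). With $m=\Theta(\log n)$ the separation is exponential (Corollary~\ref{cor:separation}).
\end{itemize}
These results concern query complexity, and the general algorithm need not be time efficient. For one explicit problem we also obtain polynomial time. Given a Gaussian $M\in\R^{m\times n}$ with $m/n$ a small constant, two quantum queries find a codeword $x$ of a fixed binary code with $Mx\approx b$. One query checks the answer, while a classical algorithm needs $\Omega(n)$ queries to find it (Theorem~\ref{thm:code}). Table~\ref{tab:main} collects these bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|L{57mm}|L{42mm}L{48mm}|}
\hline
Problem & Classical, two-sided $\mv$ & Quantum\\
\hline
Any separated family with $\log|S|\ge\mathrm{poly}(m,\log n)$
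 & depends on the family
 & $\mathrm{poly}(m,\log n)$ (Theorem~\ref{thm:main})\\
Any $O(\log n/\sqrt n)$-incoherent family with $m=\lceil2\log_2n\rceil$ and $\log|S|\ge C\log^2n$
 & $\Omega(n/\log^4n)$ (Corollary~\ref{cor:separation})
 & $O(\log^3n\,(\log\log n)^2)$ (Corollary~\ref{cor:separation})\\
$Mx\approx b$ with $x$ in an explicit code and $m=\lfloor cn\rfloor$
 & $\Theta(n)$ (Theorem~\ref{thm:code})
 & at most $2$, in polynomial time (Theorem~\ref{thm:code})\\
\hline
\end{tabular}
\caption{Queries needed for constant success probability on a standard Gaussian matrix. The accuracy is a sufficiently small constant and the right-hand sides are bounded. The terms are defined in Section~\ref{sec:problem}.}
\label{tab:main}
\end{table}

To see how the general algorithm works, regard the random input as a quantum register, as in Zhandry's compressed oracle method \cite{Zha19}. A query couples the algorithm to the \emph{position} of this register. A coupling to its \emph{momentum} would let us translate the input, in a direction controlled by $s$, until \eqref{eq:system} holds. We show that position can imitate momentum. The relevant states are close to low-degree polynomials in the entries of $M$, so they occupy a very small subspace of $\C^S$. Any such subspace that is not concentrated on a few candidates can be cut into layers, in such a way that raising the degree moves the algorithm through the layers in one direction and lowering it moves the algorithm in the other. The algorithm can therefore give opposite signs to raising and lowering, which is what distinguishes momentum from position. The argument needs far more nearly orthogonal queries than there are dimensions. Rank-one queries supply these, and entrywise queries do not.

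\paragraph{Open questions.}
\begin{itemize}
\item Is the factor $\log n$ in the condition $\log|S|\ge Cm\log n$ necessary?
\item For which candidate sets, other than codes with decodable duals, can the layers be computed efficiently?
\item Does Theorem~\ref{thm:main} have an analog for other input distributions, such as random graphs with cut queries?
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the problem and recalls some Gaussian analysis. Section~\ref{sec:translate} simulates translations by phase queries. Section~\ref{sec:search} derives the search algorithms and the classical lower bound, and Section~\ref{sec:code} gives the time-efficient example.

\section{Preliminaries}\label{sec:prelim}

\subsection{The query model}

The input $M$ has independent $\Nor(0,1)$ entries, and success probabilities are taken over both $M$ and the algorithm. A classical query returns $Mx$ or $M^\top y$ exactly, for an adaptively chosen vector. A quantum query is the unitary
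\[
 \ket{x,y}\mapsto e^{iy^\top Mx}\ket{x,y}.
\]
Up to a Fourier transform, this is the standard query $\ket{x,y}\mapsto\ket{x,y+Mx}$ \cite{CHL21}. As in that paper, we allow real-valued registers. Operations that do not depend on $M$ are free, except in Section~\ref{sec:code}.

Until Section~\ref{sec:code} the matrix is $n\times n$ with $n\ge2$, and we identify it with a standard Gaussian vector $g\in\R^N$, where $N=n^2$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map, and $P_H$ for the orthogonal projector onto a subspace $H$. Logarithms are natural unless a base is shown.

\subsection{The search problem}\label{sec:problem}

A \emph{frame} is a real $N\times m$ matrix with orthonormal columns.

\begin{definition}
A \emph{family of $m$-equation systems} assigns to each $s$ in a finite set $S$ a target $b_s\in\R^m$ and unit vectors $x_{s,j},y_{s,j}\in\R^n$ for $j\in[m]$, such that the matrices $y_{s,j}x_{s,j}^\top\in\R^N$ are the columns of a frame $Z_s$. We call $s$ an \emph{$\epsilon$-solution} if $\|Z_s^\top g-b_s\|\le\epsilon\sqrt m$. The family is
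\begin{itemize}[nosep]
\item \emph{$B$-bounded} if $\|b_s\|\le B\sqrt m$ for all $s$;
\item \emph{$\delta$-separated} if $\|Z_sw-Z_{s'}w'\|\ge\delta$ for all $s\ne s'$ and all unit vectors $w,w'$; and
\item \emph{$\eta$-incoherent} if $|\langle x_{s,j},x_{s',j'}\rangle|\le\eta$ and $|\langle y_{s,j},y_{s',j'}\rangle|\le\eta$ for all $s\neq s'$ and all $j,j'$.
\end{itemize}
\end{definition}

Throughout, $B\ge1$ and $\epsilon,\delta\in(0,1]$. Most of our analysis uses the following condition, which does not refer to rank.

\begin{definition}
Frames $(Y_s)_{s\in S}$ are \emph{$(\eta,p)$-spread} if, for each $s$, at most $p|S|$ indices $s'\in S$ satisfy $\|Y_s^\top Y_{s'}\|>\eta$. Vectors $(v_s)_{s\in S}$ of norm at most $1$ are $(\eta,p)$-spread if the same holds for $|\langle v_s,v_{s'}\rangle|$.
\end{definition}

A \emph{round} for the frames $(Y_s)$ is one application of $\ket{s,w}\mapsto e^{i\langle g,Y_sw\rangle}\ket{s,w}$, where $w\in\R^m$. If the columns of each $Y_s$ lie in the span of $k$ known rank-one matrices, then a round costs $k$ queries.

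\subsection{States in Gaussian space}

Let $\gamma$ be the standard Gaussian measure on $\R^N$ and let $\cF=L^2(\gamma)$. The state of an algorithm with register $\C^S$ is a function of $g$, so it is a unit vector $\Psi=\sum_s\ket s\Psi_s$ in $\C^S\otimes\cF$. We call $\Psi$ the \emph{joint state}. Rounds act unitarily on it. If we measure $s$, then the pair $(s,g)$ has density $|\Psi_s(g)|^2$ with respect to counting measure and $\gamma$. The same description applies, after normalization, when we condition on an intermediate measurement.

Let $a_i=\partial/\partial g_i$. Its adjoint in $\cF$ is $a_i^\dag=g_i-a_i$, so multiplication by $g_i$ is $a_i+a_i^\dag$. The operator $\cN=\sum_ia_i^\dag a_i$ has eigenvalue $k$ on the Hermite polynomials of total degree $k$. The operators $a_i^\dag$ and $a_i$ raise and lower this degree by one. We write $\Pi_{\le\ell}$ and $\Pi_{>\ell}$ for spectral projectors of $\cN$, and note that $\rank\Pi_{\le\ell}\le(N+1)^\ell$. All states below have finite moments of $\cN$ of every order, so no questions of domain arise.

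\begin{lemma}\label{lem:ladder}
If matrices $C_1,\dots,C_N$ on $\C^S$ satisfy $\sum_iC_i^\dag C_i\preceq c^2I$, then both $\sum_iC_i\otimes a_i^\dag$ and its adjoint map any $\Psi$ to a vector of norm at most $c\|(\cN+1)^{1/2}\Psi\|$.
\end{lemma}

\begin{proof}
For $\Psi$ of degree $k$ and $\Psi'$ of degree $k+1$, the Cauchy--Schwarz inequality gives
\[
 \Bigl|\sum_i\langle a_i\Psi',C_i\Psi\rangle\Bigr|
 \le\Bigl(\sum_i\|a_i\Psi'\|^2\Bigr)^{1/2}\Bigl(\sum_i\|C_i\Psi\|^2\Bigr)^{1/2}
 \le c\sqrt{k+1}\,\|\Psi'\|\|\Psi\|.
\]
This bounds both operators on each degree, and different degrees have orthogonal images.
\end{proof}

For $\mu\in\R^m$ and $0<\sigma<1$, let $\phi_{\mu,\sigma}$ be the square root of the density of $\Nor(\mu,\sigma^2I)$ with respect to $\Nor(0,I)$. In the state $\phi_{\mu,\sigma}(Y^\top g)$, the vector $Y^\top g$ has law $\Nor(\mu,\sigma^2I)$.

\begin{lemma}\label{lem:degree}
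For any frame $Y$, the state $f(g)=\phi_{\mu,\sigma}(Y^\top g)$ satisfies
$\langle f,(1+\sigma^2)^{\cN}f\rangle\le2^{m/2}e^{\sigma^2\|\mu\|^2/4}$.
\end{lemma}

\begin{proof}
Since $\cN$ is rotation invariant and $f$ is a product, we may take $N=m=1$. For $0\le t<1$, we have $\langle f,t^\cN f\rangle=\E[f(g)f(g')]$, where $g,g'$ are standard Gaussians with correlation $t$. With $\alpha=(\sigma^2-1)/2$ and $\beta=(\sigma^{-2}-1)/2$, this Gaussian integral equals
\[
 \frac{1}{\sqrt{(1+(1-t)\alpha)(1+(1-t)\beta)}}\exp\Bigl(-\frac{(1-t)\mu^2}{4(1+(1-t)\alpha)}\Bigr).
\]
This expression is analytic for $|t|<(1+\sigma^2)/(1-\sigma^2)$, so the power series $\langle f,t^\cN f\rangle$ converges to it at $t=1+\sigma^2$. There the two factors under the square root are at least $1$ and $1/2$, respectively.
\end{proof}

Such states arise from a noisy measurement.

\begin{lemma}\label{lem:measure}
Let $\lambda>0$ and $\sigma^2=\lambda^2/(1+\lambda^2)$. With one round we can obtain an outcome $r\sim\Nor(0,(1+\lambda^2)I)$, conditioned on which the joint state is $|S|^{-1/2}\sum_s\ket s\phi_{\mu,\sigma}(Y_s^\top g)$ for $\mu=r/(1+\lambda^2)$. If there is only one frame $Y$, then $r-Y^\top g\sim\Nor(0,\lambda^2I)$ independently of $g$.
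\end{lemma}

\begin{proof}
Let $h_\lambda$ be the density of $\Nor(0,\lambda^2I)$ on $\R^m$. Prepare the uniform superposition over $S$ and a pointer register with wave function $h_\lambda^{1/2}$. A round conjugated by the Fourier transform translates the pointer, giving amplitudes $|S|^{-1/2}h_\lambda(r-Y_s^\top g)^{1/2}$. Measure $r$ and apply Bayes' rule.
\end{proof}

\section{Translating the input with phase queries}\label{sec:translate}

Lemma~\ref{lem:measure} pins $Y_s^\top g$ near a random point $\mu$. This section shows how to move it to a point of our choice.

Fix vectors $v_s\in\R^N$ of norm at most $1$, and let $X_i$ be the diagonal matrix on $\C^S$ with entries $(v_s)_i$. Then $\sum_iX_i^2\preceq I$. Define
\[
 \ba=\sum_iX_i\otimes a_i,\qquad D=\ba+\ba^\dag,\qquad G=\tfrac12(\ba^\dag-\ba).
\]
The operator $D$ multiplies $\Psi_s$ by $\langle g,v_s\rangle$, so it generates a phase query. The operator $G$ acts on $\Psi_s$ as $\langle g,v_s\rangle/2-\partial_{v_s}$, so it generates the unitary group
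\begin{equation}\label{eq:translation}
 (e^{\tau G}\Psi)_s(g)=\Psi_s(g-\tau v_s)\,e^{\tau\langle g,v_s\rangle/2-\tau^2\|v_s\|^2/4},
\end{equation}
which translates the measure $|\Psi_s|^2\gamma$ by $\tau v_s$. Our aim is to imitate $G$ using $D$.

\subsection{Layers}

We begin by decomposing a subspace that has little weight on every coordinate. The construction is a matrix version of the procedure that orients a sparse graph by repeatedly removing its low-degree vertices \cite{BE10}. It yields a splitting of the $X_i$ similar to the row and column decompositions of operator space theory \cite{HP93}.

\begin{lemma}\label{lem:layers}
Suppose $(v_s)$ is $(\eta,p)$-spread, and let $P$ be an orthogonal projector on $\C^S$ with $P_{ss}\le\eta/(p|S|)$ for all $s$. If $2^L>\rank P$, then $P=E_1+\dots+E_L$ for mutually orthogonal projectors $E_k$, some possibly zero, such that
\[
 \sum_iE_kX_iW_kX_iE_k\preceq4\eta E_k,\qquad\text{where } W_k=E_k+\dots+E_L.
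\]
\end{lemma}

\begin{proof}
For a projector $W\preceq P$, let $T=\sum_iWX_iWX_iW\succeq0$. Then
\[
 \tr T=\sum_{s,s'}|W_{ss'}|^2\langle v_s,v_{s'}\rangle.
\]
The pairs with $|\langle v_s,v_{s'}\rangle|\le\eta$ contribute at most $\eta\tr W$. For each $s$ there are at most $p|S|$ other pairs, and each has $|W_{ss'}|^2\le W_{ss}W_{s's'}\le W_{ss}\,\eta/(p|S|)$. Hence $\tr T\le2\eta\tr W$, so at least half of the eigenvalues of $T$ on the range of $W$ are at most $4\eta$.

Starting from $W_1=P$, let $E_k$ project onto the corresponding eigenvectors for $W=W_k$, and put $W_{k+1}=W_k-E_k$. The rank drops by at least half in each step, so $W_{L+1}=0$.
\end{proof}

\subsection{Momentum from position}

Next we show that attaching signs to the blocks of $D$ approximates $G$ on a given state.

\begin{lemma}\label{lem:momentum}
Let $\ell\ge1$ be an integer, $d=(N+1)^\ell$, and $L=\lfloor2+\log_2d\rfloor$. Suppose $(v_s)$ is $(\eta,p)$-spread with $p\le\eta^2/(2d(\ell+1))$. For every joint state $\Psi$ with $\|\Psi_s\|^2=1/|S|$ for all $s$, there are mutually orthogonal projectors $E_0,\dots,E_L$ on $\C^S$, summing to $I$, such that
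\[
 \widetilde G=\frac12\sum_{k,k'=0}^L\sgn(k-k')\,E_{k'}DE_k
\]
satisfies
\[
 \|(\widetilde G-G)\Psi\|\le4\sqrt{L\eta}\,\|(\cN+1)^{1/2}\Psi\|+3\sqrt{\eta(\ell+1)}+3\|(\cN+1)^{1/2}\Pi_{>\ell}\Psi\|.
\]
\end{lemma}

\begin{proof}
Let $\Phi=\Pi_{\le\ell}\Psi$ and define a positive semidefinite matrix on $\C^S$ by
\[
 K=\tr_\cF\bigl(\ket\Phi\bra\Phi+\ba\ket\Phi\bra\Phi\ba^\dag\bigr).
\]
Both $\Phi$ and $\ba\Phi$ have degree at most $\ell$, so $\rank K\le2d$. Since $\ba$ acts separately on each $\Phi_s$ and $\|\partial_{v_s}\Phi_s\|^2\le\langle\Phi_s,\cN\Phi_s\rangle$, we also have $K_{ss}\le(\ell+1)/|S|$.

Let $P$ project onto the eigenvectors of $K$ with eigenvalue above $\eta/(2d)$, and put $E_0=I-P$. Then
\begin{equation}\label{eq:outside}
 \|E_0\Phi\|^2+\|E_0\ba\Phi\|^2=\tr(E_0K)\le\eta.
\end{equation}
Moreover $P\preceq(2d/\eta)K$, so $P_{ss}\le2d(\ell+1)/(\eta|S|)\le\eta/(p|S|)$. Let $E_1,\dots,E_L$ be the layers of $P$ given by Lemma~\ref{lem:layers}.

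Split $X_i=A_i+A_i^\dag$, where
\[
 A_i=\sum_{k'>k}E_{k'}X_iE_k+\frac12\sum_kE_kX_iE_k
\]
and the indices range over $0,\dots,L$. In this notation,
\[
 \widetilde G=\frac12\sum_i(A_i^\dag-A_i)\otimes(a_i^\dag+a_i),\qquad
 G=\frac12\sum_i(A_i^\dag+A_i)\otimes(a_i^\dag-a_i).
\]
Subtracting gives
\begin{equation}\label{eq:difference}
 \widetilde G-G=F^\dag-F,\qquad F=\sum_iA_i\otimes a_i^\dag.
\end{equation}

We have $A_iP=\sum_{k\ge1}(W_k-E_k/2)X_iE_k$. Thus for every $u\in\C^S$,
\[
 \sum_i\|A_iPu\|^2\le L\sum_{k=1}^L\sum_i\|W_kX_iE_ku\|^2\le4L\eta\|u\|^2.
\]
Lemma~\ref{lem:ladder} therefore applies to $FP$ with $c=2\sqrt{L\eta}$. Since $A_iE_0=(I-E_0/2)X_iE_0$, we can write
\[
 F=FP+(I-E_0/2)\ba^\dag E_0,\qquad F^\dag=(FP)^\dag+E_0\ba(I-E_0/2).
\]
With \eqref{eq:difference}, this yields
\[
 \|(\widetilde G-G)\Psi\|\le4\sqrt{L\eta}\,\|(\cN+1)^{1/2}\Psi\|+\|\ba^\dag E_0\Psi\|+\|E_0\ba\Psi\|+\|\ba E_0\Psi\|.
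\]
Substitute $\Psi=\Phi+\Pi_{>\ell}\Psi$ in the last three terms. By \eqref{eq:outside} and Lemma~\ref{lem:ladder}, each of them is at most $\sqrt{\eta(\ell+1)}+\|(\cN+1)^{1/2}\Pi_{>\ell}\Psi\|$.
\end{proof}

We stress that the projectors $E_k$ depend on the joint state as a whole, and not on the particular input $g$. An algorithm can therefore use them without making queries.

\subsection{Implementing a translation}

Passing from $D$ to $\widetilde G$ is a triangular truncation, which costs only a factor $O(\log L)$ \cite{KP70}. We write $\widetilde G$ as an average of conjugates of $D$ and sample one term per step, as in Campbell's randomized Hamiltonian simulation \cite{Cam19}.

\begin{theorem}\label{thm:shift}
There is an absolute constant $C_1$ with the following property. Let $0<\sigma<1$ and $\kappa\ge m\sigma^{-2}\log(e/\sigma)$, and suppose the frames $(Y_s)$ are $(\eta,p)$-spread for
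\begin{equation}\label{eq:spread}
 \eta=\frac1{C_1\kappa^3\log N},\qquad p=N^{-C_1\kappa}.
\end{equation}
Given $\mu,w_s\in\R^m$ of norm at most $\sqrt\kappa$, define
\[
 \Psi(\tau)=|S|^{-1/2}\sum_s\ket s\,\phi_{\mu+\tau w_s,\sigma}(Y_s^\top g).
\]
Then there is a random unitary circuit $V$ with $O(\kappa^2\log^2(\kappa\log N))$ rounds such that $\E\|V\Psi(0)-\Psi(1)\|\le0.01$.
\end{theorem}

\begin{proof}
Put $v_s=Y_sw_s/\sqrt\kappa$. These vectors are $(\eta,p)$-spread, and $e^{itD}$ costs one round for any real $t$. By \eqref{eq:translation}, $\Psi(\tau)=e^{\tau\sqrt\kappa G}\Psi(0)$.

We first bound the degree of $\Psi=\Psi(\tau)$ for $\tau\in[0,1]$. Let $u=\sigma^2\kappa$. The hypothesis gives $u\ge m$ and $\sigma^{-2}\le e^{2u}$, so $\kappa\le e^{3u}$. Since $\|\mu+\tau w_s\|^2\le4\kappa$, Lemma~\ref{lem:degree} gives $\langle\Psi,(1+\sigma^2)^\cN\Psi\rangle\le e^{2u}$. By Markov's inequality, for all real $k\ge0$,
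\[
 \|\Pi_{>k}\Psi\|^2\le e^{-\sigma^2(k-4\kappa)/2}.
\]
Thus the degree is stochastically dominated by $4\kappa$ plus an exponential variable of mean $2/\sigma^2\le2\kappa$, and hence
\begin{equation}\label{eq:moment}
 \|(\cN+2)\Psi\|\le9\kappa.
\end{equation}
For $\ell=\lceil C_0\kappa\rceil$, the Cauchy--Schwarz inequality then gives
$\|(\cN+1)^{1/2}\Pi_{>\ell}\Psi\|^2\le9\kappa\,e^{-(C_0-4)u/4}$.

Apply Lemma~\ref{lem:momentum} with this $\ell$, so that $d\le N^{2\ell}$ and $L=O(C_0\kappa\log N)$. Its condition on $p$ holds when $C_1$ is large compared with $C_0$. We obtain an operator $\widetilde G_\tau$ with
\begin{equation}\label{eq:generator}
 \sqrt\kappa\,\|(\widetilde G_\tau-G)\Psi(\tau)\|
 \le12\kappa\sqrt{L\eta}+3\sqrt{\kappa\eta(\ell+1)}+9e^{3u-(C_0-4)u/8}\le10^{-5}.
\end{equation}
For the last inequality, we first choose $C_0$ to make the third term small. The other two terms are $O(\sqrt{C_0/C_1})$, and we then choose $C_1$.

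Now we express $\widetilde G_\tau$ through rounds. The discrete sine transform shows that for integers $|k|\le L$,
\[
 \sgn(k)=\sum_{\substack{1\le j\le L\\ j\text{ odd}}}\beta_j\sin(\theta_jk),\qquad
 \theta_j=\frac{\pi j}{L+1},\qquad
 \beta_j=\frac2{L+1}\cot\frac{\theta_j}2.
\]
Here $0<\beta_j\le4/(\pi j)$, so $\Lambda=\sum_j\beta_j=O(\log L)$. Choose $j$ with probability $\beta_j/\Lambda$ and a uniform sign $\xi$, and let $U=\sum_ke^{-i\xi\theta_jk}E_k$, using the projectors for $\Psi(\tau)$. Since $UDU^\dag=\sum_{k,k'}e^{i\xi\theta_j(k-k')}E_{k'}DE_k$, we have
\[
 \widetilde G_\tau=\E\Bigl[-\frac{i\Lambda\xi}2\,UDU^\dag\Bigr].
\]
For an integer $J$, define the one-round unitary
\[
 V_\tau=U\exp\Bigl(-\frac{i\Lambda\xi\sqrt\kappa}{2J}D\Bigr)U^\dag.
\]

The operator $U$ commutes with $\cN$. So Lemma~\ref{lem:ladder} and \eqref{eq:moment} give $\|D^2U^\dag\Psi\|\le36\kappa$ and $\|G^2\Psi\|\le9\kappa$. Using $|e^{it}-1-it|\le t^2/2$, we find
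\[
 \Bigl\|\E V_\tau\Psi-\Psi-\frac{\sqrt\kappa}J\widetilde G_\tau\Psi\Bigr\|\le\frac{5\Lambda^2\kappa^2}{J^2},\qquad
 \Bigl\|\Psi(\tau+\tfrac1J)-\Psi-\frac{\sqrt\kappa}JG\Psi\Bigr\|\le\frac{5\kappa^2}{J^2}.
\]
Let $V=V_{(J-1)/J}\cdots V_{1/J}V_0$, with independent choices in the different steps. Then $\E V$ is the product of the contractions $\E V_\tau$, so the errors add. By \eqref{eq:generator},
\[
 \|\E V\Psi(0)-\Psi(1)\|\le10^{-5}+5(\Lambda^2+1)\kappa^2/J\le2\cdot10^{-5}
\]
for some $J=O(\kappa^2\log^2L)$. Finally, all states involved are unit vectors, so
\[
 \E\|V\Psi(0)-\Psi(1)\|^2=2-2\,\mathrm{Re}\,\langle\Psi(1),\E V\Psi(0)\rangle\le4\cdot10^{-5}.\qedhere
\]
\end{proof}

\section{Search on Gaussian matrices}\label{sec:search}

We now apply Theorem~\ref{thm:shift} to spread families (Section~\ref{sec:spread}), reduce separated families to that case (Section~\ref{sec:separated}), and compare with classical algorithms (Section~\ref{sec:classical}).

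\subsection{Spread families}\label{sec:spread}

The algorithm measures the values $Y_s^\top g$ coarsely and then translates them to their targets.

\begin{theorem}\label{thm:spread}
Let $\kappa=400m(B^2+\epsilon^{-2}\log(e/\epsilon))$. Suppose the frames $(Y_s)$ are $(\eta,p)$-spread with the parameters \eqref{eq:spread}, and $\|b_s\|\le B\sqrt m$ for all $s$. Then a quantum algorithm with $O(\kappa^2\log^2(\kappa\log N))$ rounds outputs $s$ such that the law of $(s,\,Y_s^\top g-b_s)$ is within total variation distance $0.02$ of
\[
 \mathrm{Uniform}(S)\otimes\Nor\bigl(0,(\epsilon/10)^2I\bigr).
\]
In particular, $\|Y_s^\top g-b_s\|\le\epsilon\sqrt m$ with probability at least $0.97$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:measure} with $\sigma=\epsilon/10$. Since $\E\|\mu\|^2\le m$, we have $\|\mu\|\le10\sqrt m$ with probability at least $0.99$. In that case $\mu$ and $w_s=b_s-\mu$ have norm at most $11B\sqrt m\le\sqrt\kappa$. Also $\kappa\ge m\sigma^{-2}\log(e/\sigma)$.

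Run the circuit of Theorem~\ref{thm:shift} and measure $s$. In the state $\Psi(1)$, the pair $(s,Y_s^\top g-b_s)$ has exactly the stated law. Replacing $\Psi(1)$ by $V\Psi(0)$ changes the law by at most $\E\|V\Psi(0)-\Psi(1)\|\le0.01$. The last claim follows from Markov's inequality.
\end{proof}

In an $\eta$-incoherent family, every entry of $Z_s^\top Z_{s'}$ has absolute value at most $\eta^2$ when $s\ne s'$. The frames $Z_s$ are therefore $(m\eta^2,1/|S|)$-spread. A round costs $m$ queries, so we obtain the following.

\begin{corollary}\label{cor:incoherent}
For fixed $\epsilon$ and $B$ there is a constant $C$ such that the following holds. For every $B$-bounded, $\eta$-incoherent family of $m$-equation systems with $\eta^2\le1/(Cm^4\log n)$ and $|S|\ge n^{Cm}$, a quantum algorithm finds an $\epsilon$-solution with probability at least $0.97$ using $O(m^3\log^2(m+\log n))$ queries.
\end{corollary}

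\subsection{Separated families}\label{sec:separated}

Separated systems can be strongly correlated. However, as in the sunflower lemma \cite{ER60}, a large subfamily becomes spread once a small common core is removed.

\begin{lemma}\label{lem:core}
Let $\eta,p\in(0,1)$ and $k_*=256m/(\eta^2\delta^4)$. Suppose a $\delta$-separated family satisfies
\begin{equation}\label{eq:size}
 |S|\ge2\,(2/p)^{k_*}(5/\delta)^{mk_*}.
\end{equation}
Then there are a subspace $H$ spanned by the columns of at most $k_*$ of the frames $Z_s$, a nonempty set $S'\subseteq S$, and factorizations
\[
 (I-P_H)Z_s=Y_sR_s\qquad(s\in S'),
\]
where the $Y_s$ are $(\eta,p)$-spread frames and the $m\times m$ matrices $R_s$ satisfy $\|R_s\|\le1$ and $\|R_s^{-1}\|\le4/\delta$.
\end{lemma}

\begin{proof}
Let $\eta'=\eta\delta^2/16$. We maintain a set $T\subseteq S$ and a subspace $H$, initially $T=S$ and $H=\{0\}$, and write $\widehat Z_s=(I-P_H)Z_s$. Suppose that for some $s_0\in T$, more than $p|T|/2$ elements $s\in T$ satisfy $\|\widehat Z_{s_0}^\top\widehat Z_s\|>\eta'$. Then replace $T$ by the set of these elements, add the columns of $Z_{s_0}$ to $H$, and repeat.

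A step enlarges $H$ by the range of $\widehat Z_{s_0}$, which is orthogonal to the old $H$. Since $\|\widehat Z_{s_0}\|\le1$, the squared Frobenius norm of $P_HZ_s$ grows by more than $\eta'^2$ for each $s$ that is kept. This quantity is at most $m$, so there are at most $m/\eta'^2=k_*$ steps. At the end, $\dim H\le mk_*$ and $|T|\ge(p/2)^{k_*}|S|$.

Discard each $s\in T$ for which the range of $Z_s$ contains a unit vector at distance less than $\delta/4$ from $H$. By separation, the projections of these vectors onto $H$ lie in the unit ball and are more than $\delta/2$ apart. A volume comparison shows that at most $(5/\delta)^{\dim H}\le|T|/2$ elements are discarded. Let $S'$ consist of the rest.

For $s\in S'$, the singular values of $\widehat Z_s$ lie in $[\delta/4,1]$, so the polar decomposition gives $Y_s$ and $R_s$. Then $\|Y_s^\top Y_{s'}\|\le(16/\delta^2)\|\widehat Z_s^\top\widehat Z_{s'}\|$. Because the process has stopped, for each $s$ this exceeds $\eta$ for at most $p|T|/2\le p|S'|$ indices $s'$.
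\end{proof}

We can afford to learn the input on the core and then correct the targets accordingly. This gives our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let
\[
 Q=\Bigl(\frac{2mB}{\epsilon\delta}\Bigr)^{C}\log^3n.
\]
For every $B$-bounded, $\delta$-separated family of $m$-equation systems with $|S|\ge e^Q$, there is a quantum algorithm that makes at most $Q$ matrix-vector queries to a standard Gaussian $n\times n$ matrix and outputs an $\epsilon$-solution with probability at least $0.95$.
\end{theorem}

\begin{proof}
Let $\kappa,\eta,p$ be the parameters of Theorem~\ref{thm:spread} for accuracy $\epsilon/2$ and bound $B'=64B/\delta$. Up to factors polynomial in $2mB/(\epsilon\delta)$, the number $k_*$ is $\log^2n$ and $\log(2/p)$ is $\log n$. Hence \eqref{eq:size} holds for large $C$. Take $H,S',Y_s,R_s$ from Lemma~\ref{lem:core}.

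First apply Lemma~\ref{lem:measure} to a single frame whose range is $H$, with small $\lambda$. Using at most $mk_*$ queries, we obtain $\hat g=P_Hg+\zeta$, where $\zeta$ is centered, independent of $g$, and satisfies $\E\|\zeta\|^2\le\epsilon^2/400$.

Call $s\in S'$ \emph{ordinary} if $\|Z_s^\top\hat g\|\le15\sqrt m$. Since $\E\|Z_s^\top\hat g\|^2\le2m$, the expected fraction of ordinary elements is at least $0.99$. Define
\[
 b'_s=(R_s^\top)^{-1}(b_s-Z_s^\top\hat g)
\]
for ordinary $s$, and $b'_s=0$ otherwise. Then $\|b'_s\|\le B'\sqrt m$.

Now run the algorithm of Theorem~\ref{thm:spread} with frames $(Y_s)_{s\in S'}$, targets $b'_s$, and accuracy $\epsilon/2$. Its rounds and the values $Y_s^\top g$ involve only $(I-P_H)g$, which is independent of $\hat g$. So its guarantee holds conditioned on $\hat g$. Except with probability $0.02+0.01+0.01$, the output $s$ is ordinary and satisfies $\|Y_s^\top g-b'_s\|\le\epsilon\sqrt m/2$. Except with probability $0.01$, we also have $\|\zeta\|\le\epsilon/2$. In that case
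\[
 \|Z_s^\top g-b_s\|=\|R_s^\top(Y_s^\top g-b'_s)-Z_s^\top\zeta\|\le\epsilon\sqrt m.
\]

The columns of $Y_s$ lie in the sum of $H$ and the range of $Z_s$, so each round costs at most $m(k_*+1)$ queries. The total is $O(mk_*\kappa^2\log^2(\kappa\log N))$, which is at most $Q$ for large $C$.
\end{proof}

\subsection{Classical lower bounds}\label{sec:classical}

Suppose a deterministic classical algorithm has multiplied $M$ on the right by vectors spanning $W$, and on the left by vectors spanning $U$. Each query is a linear measurement determined by the earlier answers. By induction, conditioned on the answers, $M$ is a known matrix plus
\begin{equation}\label{eq:posterior}
 (I-P_U)\,M'\,(I-P_W),
\end{equation}
where $M'$ is standard Gaussian. Conditioning arguments of this kind are standard for matrix-vector queries; see, e.g., \cite{BHSW20}. We also use a small-ball bound. If $z$ is Gaussian in $\R^k$ with any mean and covariance at least $\tau^2I$, then multiplying its maximum density by the volume of a ball gives
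\begin{equation}\label{eq:ball}
 \Pr\bigl[\|z\|\le\rho\sqrt k\bigr]\le(\sqrt e\,\rho/\tau)^k.
\end{equation}

\begin{lemma}\label{lem:hidden}
Suppose that for each pair of subspaces $(U,W)$ of dimension at most $t$, some candidates are designated as \emph{hidden}, subject to the following conditions.
\begin{enumerate}[nosep]
\item All candidates are hidden for $(\{0\},\{0\})$, and enlarging $U$ or $W$ creates no new hidden candidates.
\item For each $(U,W)$, at most $h$ candidates are not hidden.
\item A hidden candidate is a solution with probability at most $q$ under \eqref{eq:posterior} shifted by any fixed matrix.
\end{enumerate}
Then every classical $t$-query algorithm succeeds with probability at most $(h+1)q$.
\end{lemma}

\begin{proof}
We may fix the algorithm's random choices. Let $\mathcal A_{s,k}$ be the event that $s$ stops being hidden at the $k$th query. It depends only on the first $k$ query vectors, and hence only on the first $k-1$ answers. Therefore $\Pr[\mathcal A_{s,k}\text{ and $s$ is a solution}]\le q\Pr[\mathcal A_{s,k}]$. At most $h$ of these events occur, so the probability that some solution is not hidden at the end is at most $hq$. A hidden output is correct with probability at most $q$.
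\end{proof}

\begin{theorem}\label{thm:classical}
For any $\eta$-incoherent family of $m$-equation systems, a classical algorithm making $t\le1/(32m^2\eta^2)$ queries to $M$ and $M^\top$ finds an $\epsilon$-solution with probability at most $(1+64m^3t)(3\epsilon)^m$.
\end{theorem}

\begin{proof}
Call $s$ hidden if $\|P_Wx_{s,j}\|^2$ and $\|P_Uy_{s,j}\|^2$ are at most $1/(4m)$ for all $j$. Then the projection in \eqref{eq:posterior} removes total squared norm at most $1/2$ from the $m$ columns of $Z_s$. So $Z_s^\top g$ has conditional covariance at least $I/2$, and \eqref{eq:ball} allows $q=(3\epsilon)^m$.

Fix $j$ and suppose $h'$ of the vectors $x_{s,j}$ violate the bound. Let $\Sigma$ be the sum of their outer products. By the Cauchy--Schwarz inequality,
\[
 \Bigl(\frac{h'}{4m}\Bigr)^2\le(\tr P_W\Sigma)^2\le t\tr\Sigma^2\le t\,(h'+h'^2\eta^2),
\]
so $h'\le32m^2t$. The same holds for the vectors $y_{s,j}$. Lemma~\ref{lem:hidden} thus applies with $h=64m^3t$.
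\end{proof}

\begin{corollary}\label{cor:separation}
Let $\epsilon=1/6$ and $m=\lceil2\log_2n\rceil$. There are constants $C,C'$ such that, for all large $n$, there exist $(C'\log n/\sqrt n)$-incoherent families with $\log|S|\ge C\log^2n$. For every such family and every choice of $1$-bounded targets, finding an $\epsilon$-solution with probability $0.9$ takes $O(\log^3n\,(\log\log n)^2)$ quantum queries and $\Omega(n/\log^4n)$ classical queries.
\end{corollary}

\begin{proof}
The bounds follow from Corollary~\ref{cor:incoherent}, for large $C$, and from Theorem~\ref{thm:classical}. For existence, take $|S|=\lceil\exp(C\log^2n)\rceil$ and let all the tuples $(x_{s,j})_j$ and $(y_{s,j})_j$ be independent, uniformly random orthonormal tuples. Two independent random unit vectors have inner product above $\eta$ in absolute value with probability at most $2e^{-n\eta^2/2}$. A union bound over at most $2m^2|S|^2$ pairs gives incoherence for large $C'$.
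\end{proof}

\section{Linear systems over a code}\label{sec:code}

When the candidates form a suitable linear code, a decoder can compute the layers and the translation takes a single query. In this section $M$ is an $m\times n$ standard Gaussian matrix.

Call a family of binary linear codes $\cC\subseteq\F_2^n$ \emph{$\delta$-good} if the minimum distance is at least $\delta n$, a generator matrix is computable in polynomial time, and every word of weight at most $\delta n$ can be recovered in polynomial time from its coset modulo $\cC^\perp$. We write codewords as sign vectors $z\in\{\pm1\}^n$ and put $x=z/\sqrt n$.

Such families exist with $\delta=1/64$ for infinitely many $n$. The Garcia--Stichtenoth tower over $\F_{256}$ gives one-point codes of length $n'$ on curves of genus at most $n'/15$ \cite{GS96}, constructible in polynomial time \cite{SAK01}. The code of degree $\lfloor n'/2\rfloor$ has distance at least $n'/2$, and for large $n'$ the basic algorithm of \cite{SV90} corrects $n'/8$ errors in its dual. Expanding in a self-dual basis over $\F_2$ preserves duality and gives length $n=8n'$.

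\subsection{The algorithm on the full cube}

We first ignore the code. The algorithm is then a measurement followed by a feedback rotation, as in spin squeezing \cite{TMW02}.

Let $c_1,\dots,c_n$ be the columns of $M/\sqrt n$, and write $f(z)=\sum_kz_kc_k=Mx$. We regard states as functions of $z\in\{\pm1\}^n$, with the uniform measure, and of a pointer $r\in\R^m$. Let $\pX_k,\pY_k,\pZ_k$ be the Pauli operators on the $k$th coordinate. The \emph{weight} operator $\sum_k(1-\pX_k)/2$ has eigenvalue $|A|$ on the character $\prod_{k\in A}z_k$. Let $T$ multiply this character by $i^{|A|}$, so that $T^\dag\pZ_kT=\pY_k$.

As in Lemma~\ref{lem:measure}, one query prepares $\Psi(z,r)=h_\lambda(r-f(z))^{1/2}$. A second query applies the phase $\mathcal O=e^{i\langle b-r,f(z)\rangle/2}$. The algorithm applies
\[
 R=T^\dag\mathcal OT=\prod_ke^{i\theta_k\pY_k/2},\qquad\theta_k=\langle c_k,b-r\rangle,
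\]
to $\Psi$ and then measures $z$.

\begin{lemma}\label{lem:cube}
Let $\alpha=m/n\le1/25$, $\lambda\le1$, and $\|b\|\le\sqrt m$. The output satisfies $\|f(z)-b\|\le\epsilon\sqrt m$ except with probability $0.001+O((\lambda^2+\sqrt\alpha/\lambda)/\epsilon^2)$. Moreover, averaged over $M$, both $\Psi$ and $R\Psi$ have expected weight $O(n(\alpha/\lambda^2+\sqrt\alpha))$.
\end{lemma}

\begin{proof}
Flipping $z_k$ moves the pointer by $\pm2c_k$, so $\langle\Psi,\pX_k\Psi\rangle=e^{-\|c_k\|^2/(2\lambda^2)}$ and
\begin{equation}\label{eq:flip}
 \E\langle\Psi,(1-\pX_k)\Psi\rangle\le\alpha/(2\lambda^2).
\end{equation}
In the state $\Psi$, the pointer is $f(z)$ plus independent $\Nor(0,\lambda^2I)$ noise. Hence $\theta_k=\langle c_k,w\rangle-z_k\|c_k\|^2$, where $w$ is independent of $c_k\sim\Nor(0,I/n)$ and $\E\|w\|^4=O(m^2)$. This gives
\begin{equation}\label{eq:angle}
 \E\|\theta_k^2\Psi\|^2=O(\alpha^2).
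\end{equation}
Since $R^\dag\pX_kR=\pX_k\cos\theta_k-\pZ_k\sin\theta_k\succeq\pX_k-2|\theta_k|$, the weight bounds follow.

Next, $R^\dag\pZ_kR=\pZ_k\cos\theta_k+\pX_k\sin\theta_k$. As an identity of $\R^m$-valued operators,
\begin{equation}\label{eq:residual}
 R^\dag(f-b)R=(f-r)+\Bigl(\frac{MM^\top}n-I\Bigr)(b-r)+\sum_kc_k\Delta_k,
\end{equation}
where $\Delta_k=\pZ_k(\cos\theta_k-1)+(\pX_k-1)\sin\theta_k+\sin\theta_k-\theta_k$. We have
$\|\Delta_k\Psi\|\le\|\theta_k^2\Psi\|+\|\theta_k(1-\pX_k)\Psi\|$. The angle $\theta_k$ commutes with $\pX_k$, and $(1-\pX_k)^2=2(1-\pX_k)$, so
\[
 \|\theta_k(1-\pX_k)\Psi\|^2\le2\|\theta_k^2\Psi\|\,\|(1-\pX_k)\Psi\|.
\]
By \eqref{eq:flip} and \eqref{eq:angle}, $\sum_k\E\|\Delta_k\Psi\|^2=O(n\alpha^{3/2}/\lambda)=O(m\sqrt\alpha/\lambda)$.

Except with probability $2e^{-8m}\le0.001$, all singular values of $M/\sqrt n$ are within $5\sqrt\alpha$ of $1$ \cite{DS01}. Restricted to this event, the three terms of \eqref{eq:residual} applied to $\Psi$ have mean squared norms $O(m\lambda^2)$, $O(m\alpha)$, and $O(m\sqrt\alpha/\lambda)$. Markov's inequality completes the proof.
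\end{proof}

\subsection{Restricting to the code}

The states above have low weight, so a decoder lets us run the same algorithm on $\cC$. This use of syndrome decoding comes from Regev's reduction and its descendants \cite{Reg09,YZ24,JSW24}.

\begin{theorem}\label{thm:code}
There is an absolute constant $c>0$ such that the following holds. Fix $\epsilon,\delta\in(0,1]$ and a $\delta$-good family of codes. Let $1\le m\le c\,\delta^2\epsilon^6n$, and let $b\in\R^m$ be a known vector with $\|b\|\le\sqrt m$. Consider the task of finding a normalized codeword $x$ with $\|Mx-b\|\le\epsilon\sqrt m$ for a standard Gaussian $M\in\R^{m\times n}$.
\begin{enumerate}[nosep]
\item A polynomial-time quantum algorithm with two queries succeeds with probability at least $0.9$.
\item If $\epsilon\le\delta/60$, every classical algorithm with at most $m/2$ queries to $M$ and $M^\top$ succeeds with probability at most $2^{1-m}$.
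\end{enumerate}
\end{theorem}

\begin{proof}
The characters of $\cC$ are indexed by cosets of $\cC^\perp$. Let $T_\cC$ multiply a character by $i^k$, where $k$ is the weight of the word that the decoder returns for its coset, or $k=0$ if decoding fails. Hadamard gates and a reversible run of the decoder implement $T_\cC$ in polynomial time. The algorithm is the one above, started from the uniform superposition over $\cC$ and with $T_\cC$ in place of $T$.

Let $\Res$ restrict functions on the cube to $\cC$, with its uniform measure. The final state is $T_\cC^\dag\mathcal OT_\cC\Res\Psi$, and we compare it with $\Res R\Psi$. Write $\|\Xi\|_*=(\E_M\|\Xi_M\|^2)^{1/2}$.

Call $\Xi$ \emph{covariant} if $\Xi_{M\diag(u)}(z,r)=\Xi_M(\diag(u)z,r)$ for all sign vectors $u$. The law of $M$ is invariant under column sign changes. So for covariant $\Xi$, the quantity $\E_M|\Xi_M(z,r)|^2$ does not depend on $z$, and
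\begin{equation}\label{eq:restriction}
 \|\Res\Xi\|_*=\|\Xi\|_*.
\end{equation}
The state $\Psi$ is covariant. Covariance is preserved by functions of the weight operator and by multiplication with functions of $(f(z),r)$.

Let $\Pi$ project onto weights above $\delta n$. On the kernel of $\Pi$ we have $T_\cC\Res=\Res T$. Thus \eqref{eq:restriction} gives $\|(T_\cC\Res-\Res T)\Xi\|_*\le2\|\Pi\Xi\|_*$ for covariant $\Xi$, and likewise for $T_\cC^\dag$ and $T^\dag$. Since $\mathcal O$ commutes with $\Res$ and $T$ commutes with $\Pi$,
\[
 \|T_\cC^\dag\mathcal OT_\cC\Res\Psi-\Res R\Psi\|_*\le2\|\Pi\Psi\|_*+2\|\Pi R\Psi\|_*.
\]
Take $\lambda$ to be a small constant times $\epsilon$, and then take $c$ small. By Lemma~\ref{lem:cube} and Markov's inequality, the right-hand side is at most $0.1$ and the algorithm on the cube fails with probability at most $0.01$. The failing part of $R\Psi$ is covariant, so by \eqref{eq:restriction} its restriction has norm at most $0.1$. Hence the algorithm on $\cC$ fails with probability at most $(0.1+0.1)^2=0.04$.

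The only continuous register is the Gaussian pointer. We prepare it in the Fourier basis on a grid with $O(\log n)$ bits per coordinate. By Poisson summation, sampling on a grid periodizes the pointer in the position basis. The period can be made polynomially larger than $\max_z\|f(z)\|$, and the resolution polynomially finer than $\lambda$, except with negligible probability over $M$. The resulting error can be made smaller than $0.01$, which proves the first claim.

For the second claim, call $x$ hidden if its distance from $W$ is at least $\sqrt\delta/2$. Distinct normalized codewords are at least $2\sqrt\delta$ apart. So those that are not hidden project to points of the unit ball of $W$ that are more than $\sqrt\delta$ apart, and there are at most $h=(3/\sqrt\delta)^{m/2}$ of them.

For hidden $x$, \eqref{eq:posterior} shows that $(I-P_U)(Mx-b)$ has covariance at least $(\delta/4)I$ on a space of dimension $k\ge m/2$. Since $\epsilon\sqrt m\le\sqrt2\,\epsilon\sqrt k$, the bound \eqref{eq:ball} allows $q=(5\epsilon/\sqrt\delta)^{m/2}$. By Lemma~\ref{lem:hidden}, the success probability is at most $2(15\epsilon/\delta)^{m/2}\le2^{1-m}$.
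\end{proof}

Taking $\delta=1/64$, $\epsilon=\delta/60$, and $m=\lfloor c\,\delta^2\epsilon^6n\rfloor$ gives a separation of $2$ versus $\Omega(n)$. This is the largest possible up to a constant factor, since $m$ classical queries reveal the entire matrix.

\begin{thebibliography}{99}\small

\bibitem{ACF26} B.~Augustino, S.~Chakrabarti, E.~Fontana, D.~Herman, J.~L.~Kim, G.~Ozgul, and N.~Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035, 2026.

\bibitem{BE10} L.~Barenboim and M.~Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. \emph{Distributed Computing} 22, 2010.

\bibitem{BBBV97} C.~H.~Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J.\ Comput.} 26, 1997.

\bibitem{BV97} E.~Bernstein and U.~Vazirani. Quantum complexity theory. \emph{SIAM J.\ Comput.} 26, 1997.

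\bibitem{BHSW20} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.

\bibitem{Cam19} E.~Campbell. Random compiler for fast Hamiltonian simulation. \emph{Phys.\ Rev.\ Lett.} 123, 070503, 2019.

\bibitem{CLZ22} Y.~Chen, Q.~Liu, and M.~Zhandry. Quantum algorithms for variants of average-case lattice problems via filtering. \emph{EUROCRYPT}, 2022.

\bibitem{Chi26} A.~M.~Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679, 2026.

\bibitem{CHL21} A.~M.~Childs, S.-H.~Hung, and T.~Li. Quantum query complexity with matrix-vector products. \emph{ICALP}, 2021. arXiv:2102.11349.

\bibitem{DS01} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

\bibitem{ER60} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{J.\ London Math.\ Soc.} 35, 1960.

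\bibitem{GS96} A.~Garcia and H.~Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. \emph{J.\ Number Theory} 61, 1996.

\bibitem{HP93} U.~Haagerup and G.~Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math.\ J.} 71, 1993.

\bibitem{JSW24} S.~P.~Jordan, N.~Shutty, M.~Wootters, A.~Zalcman, A.~Schmidhuber, R.~King, S.~V.~Isakov, T.~Khattar, and R.~Babbush. Optimization by decoded quantum interferometry. arXiv:2408.08292, 2024.

\bibitem{KGJ26} M.~J.~Kramer, E.~Gil-Fuster, B.~D.~M.~Jones, J.~Eisert, and F.~J.~Schreiber. A provable quantum advantage for approximate optimization via decoded quantum interferometry. arXiv:2610.02145, 2026.

\bibitem{KP70} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.} 34, 1970.

\bibitem{LSZ21} T.~Lee, M.~Santha, and S.~Zhang. Quantum algorithms for graph problems with cut queries. \emph{SODA}, 2021.

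\bibitem{Reg09} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J.\ ACM} 56, 2009.

\bibitem{SAK01} K.~W.~Shum, I.~Aleshnikov, P.~V.~Kumar, H.~Stichtenoth, and V.~Deolalikar. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert--Varshamov bound. \emph{IEEE Trans.\ Inf.\ Theory} 47, 2001.

\bibitem{SV90} A.~N.~Skorobogatov and S.~G.~Vl\u{a}du\c{t}. On the decoding of algebraic-geometric codes. \emph{IEEE Trans.\ Inf.\ Theory} 36, 1990.

\bibitem{SWYZ19} X.~Sun, D.~P.~Woodruff, G.~Yang, and J.~Zhang. Querying a matrix through matrix-vector products. \emph{ICALP}, 2019.

\bibitem{TMW02} L.~K.~Thomsen, S.~Mancini, and H.~M.~Wiseman. Spin squeezing via quantum feedback. \emph{Phys.\ Rev.\ A} 65, 061801, 2002.

\bibitem{YZ24} T.~Yamakawa and M.~Zhandry. Verifiable quantum advantage without structure. \emph{J.\ ACM} 71, 2024.

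\bibitem{Zha19} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}, 2019.

\end{thebibliography}
\end{document}
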